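\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\AVVI}{AVVI}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pa}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}

\begin{document}

\title{Connected components of the solution sets of monotone affine vector variational inequalities: a short proof of Hieu's lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of Hieu's lower bound}
\institute{}
\maketitle

\begin{abstract}
Hieu [arXiv:1803.00198] proved that the solution sets of a monotone affine vector variational inequality with $m\geq2$ criteria, $n\geq2$ variables and $p\leq\lfloor n/2\rfloor$ constraints can have $\lfloor n/2\rfloor+p+1$ connected components. We give a short proof, which reduces to solving two scalar equations and yields the stronger bound $2\lfloor n/2\rfloor+1$ for every $p\geq 0$. The same computation recovers Hieu's exact counts for skew-symmetric problems. For unconstrained bicriteria problems, the new bound is best possible.
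\end{abstract}

\section{Introduction}

\textit{Vector variational inequalities} go back to Giannessi \cite{G80}. The monotone affine ones (monotone AVVIs) arise as optimality conditions in linear fractional and convex quadratic vector optimization \cite{Yen2012}. Their solution sets need not be connected, and Yen and Yao \cite[Question~2]{YY2011} asked whether the largest possible number of connected components is the number of criteria.

Finiteness of the number of components was established for bicriteria AVVIs under a regularity condition in \cite{HHPY12}, and for polynomial problems in \cite{HYY16,Hieu20}. Hieu \cite{Hieu18} answered the question of Yen and Yao in the negative. Let $\chi(m,n,p)$ and $\chi^w(m,n,p)$ be the largest numbers of components of the Pareto and the weak Pareto solution set of a monotone AVVI with $m$ criteria, $n$ variables and $p$ linear constraints. His main result \cite[Theorem~4.1]{Hieu18} says that, for $m,n\geq2$ and $0\leq p\leq\lfloor n/2\rfloor$,
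\begin{equation}\label{hieu}
\lfloor n/2\rfloor+p+1\leq\min\{\chi(m,n,p),\chi^w(m,n,p)\}.
\end{equation}
It is deduced from skew-symmetric bicriteria problems in even dimension with exactly $n/2+p+1$ components \cite[Theorems~3.2 and~3.3]{Hieu18}. These are solved by Lagrange multipliers on the pseudo-faces of the constraint set. The components are then separated by a homeomorphism and a distance estimate, and two further propositions pass to general $m$ and $n$. The later papers \cite{Hieu18b,HKKS25} study the unboundedness of the components; we know of no other proof of \eqref{hieu}.

In this paper we show that the constraints, which cause most of this work, are unnecessary. We keep Hieu's idea of using planar blocks that become singular at different values of the scalarization parameter. In his example, each block gains an extra component from a constraint. We obtain that component by adding one monotone term to the operator. A single unconstrained problem then gives \eqref{hieu} for all $p$ at once, with $2\lfloor n/2\rfloor+1$ on the left-hand side. The only quoted result that we use is the standard scalarization formula.

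Section 2 fixes the notation. Section 3 constructs the problem and its skew-symmetric variant. Section 4 deduces the lower bound and then shows, by a separate argument, that it is sharp for $m=2$ and $p=0$.

\section{Preliminaries}

Let $K=\{z\in\R^n:Az\geq b\}$ be nonempty, where $A\in\R^{p\times n}$ and $b\in\R^p$. For $p=0$ we have $K=\R^n$ and speak of an \textit{unconstrained} problem. Given $G:\R^n\to\R^n$, the \textit{variational inequality} $\VI(G,K)$ has the solution set
$$\Sol(G,K)=\{z\in K:\langle G(z),u-z\rangle\geq0\ \ \forall u\in K\}.$$
In particular, $\Sol(G,\R^n)$ is the zero set of $G$.

A problem $(\AVVI)$ consists of $K$ and affine operators $F_l(z)=M_lz+q_l$, $l=1,\dots,m$. A point $z\in K$ belongs to the \textit{Pareto solution set} $\Sol(\AVVI)$ if
$$\big(\langle F_1(z),z-u\rangle,\dots,\langle F_m(z),z-u\rangle\big)\notin\R^m_+\setminus\{0\}\quad\forall u\in K.$$
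Replacing $\R^m_+\setminus\{0\}$ by $\inte\R^m_+$ defines the \textit{weak Pareto solution set} $\Sol^w(\AVVI)$. The problem is \textit{monotone} if $\langle F_l(z)-F_l(z'),z-z'\rangle\geq0$ for all $l$ and all $z,z'\in K$. It is \textit{skew-symmetric} if $M_l^T=-M_l$ for all $l$; such a problem is monotone.

Put $\Delta_m=\{\xi\in\R^m_+:\sum_l\xi_l=1\}$, let $\ri\Delta_m$ be the set of its points with positive coordinates, and write $F_\xi=\sum_l\xi_lF_l$.

\begin{theorem}\label{scal} {\rm (see \cite{LKLY98,LY01})} For every problem $(\AVVI)$,
$$\Sol(\AVVI)=\bigcup_{\xi\in\ri\Delta_m}\Sol(F_\xi,K),\qquad
\Sol^w(\AVVI)=\bigcup_{\xi\in\Delta_m}\Sol(F_\xi,K).$$
\end{theorem}

For a multifunction $Z$ and a set $C$ of parameters, $Z(C)$ stands for $\bigcup_{t\in C}Z(t)$.

\section{Monotone affine vector variational inequalities with many components}

Fix $m,n\geq2$ and put $s=\lfloor n/2\rfloor$. Denote the coordinates of $z\in\R^n$ by $x_1,y_1,\dots,x_s,y_s$, followed by one more coordinate $w$ if $n$ is odd. For $t\in\R$, let $G_t:\R^n\to\R^n$ be the affine operator that acts on the $k$-th pair of coordinates by
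\begin{equation}\label{G}
(x_k,y_k)\mapsto\big((k-t)y_k,\ (t-k)x_k+y_k-1\big),\qquad k=1,\dots,s,
\end{equation}
and whose $w$-coordinate, if present, is $0$. It is monotone, because
$$\langle G_t(z)-G_t(z'),z-z'\rangle=\sum_{k=1}^s(y_k-y_k')^2.$$
We take as criteria
\begin{equation}\label{F}
F_1=G_0,\qquad F_2=\dots=F_m=G_{s+1}.
\end{equation}
Since $G_t$ is affine in $t$, we have $F_\xi=G_t$ with $t=(s+1)(1-\xi_1)$. By Theorem~\ref{scal}, the two solution sets over $K$ are therefore
\begin{equation}\label{union}
\bigcup_{t\in T}\Sol(G_t,K),
\end{equation}
with $T=(0,s+1)$ for Pareto solutions and $T=[0,s+1]$ for weak Pareto solutions. In this section $T$ denotes either interval.

\subsection{Unconstrained problems}

\begin{theorem}\label{uncon}
Let $(\Pa)$ be the unconstrained monotone problem with the criteria \eqref{F}. Then $\Sol(\Pa)$ and $\Sol^w(\Pa)$ each have exactly $2s+1$ connected components.
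\end{theorem}

\begin{proof}
The set \eqref{union} is $Z(T)$, where $Z(t)$ is the zero set of $G_t$. The equations $(t-k)y_k=0$ and $(t-k)x_k+y_k=1$ show that $z\in Z(t)$ if and only if, for every $k$,
\begin{equation}\label{Z}
(x_k,y_k)=\Big(\frac1{t-k},0\Big)\ \text{ when } t\neq k,\qquad y_k=1\ \text{ when } t=k.
\end{equation}
Divide $T$ into $2s+1$ \textit{cells}: the points $1,\dots,s$ and the $s+1$ remaining intervals. For each cell $C$, the set $Z(C)$ is nonempty and connected. Indeed, apart from the free coordinate $w$, it is a line or a continuous image of an interval.

By \eqref{Z}, the pair $(x_k,y_k)$ lies in
$$(-\infty,0)\times\{0\},\qquad \R\times\{1\},\qquad\text{or}\qquad(0,\infty)\times\{0\}$$
according as $t<k$, $t=k$, or $t>k$. These three sets are the components of their union, so a connected subset of $Z(T)$ projects into only one of them. If that subset meets both $Z(t)$ and $Z(t')$, then $t-k$ and $t'-k$ have the same sign (negative, zero or positive) for every $k$, which means that $t$ and $t'$ lie in the same cell. Hence the $2s+1$ sets $Z(C)$ are pairwise disjoint and are the components of $Z(T)$. \qed
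\end{proof}

\begin{remark}
For $m=n=2$ the criteria are $F_1(x,y)=(y,\,y-x-1)$ and $F_2(x,y)=(-y,\,y+x-1)$. The weak Pareto solution set consists of the line $y=1$ and the two half-lines $y=0$, $|x|\geq1$. For the Pareto solution set, delete the points $(\pm1,0)$. So the question of Yen and Yao has a negative answer even for unconstrained problems in the plane.
\end{remark}

\subsection{Constrained problems}

A standard use of monotonicity shows that inactive constraints change nothing.

\begin{proposition}\label{inactive}
If $\Sol^w(\Pa)\subset\inte K$, then the problem with the criteria \eqref{F} and the constraint set $K$ has the same solution sets as $(\Pa)$.
\end{proposition}

\begin{proof}
Let $t\in T$. Clearly $Z(t)\subset\Sol(G_t,K)$. Conversely, let $z\in\Sol(G_t,K)$, and pick a point $z^*$ in $Z(t)$, which is nonempty by \eqref{Z}. For all $u\in K$,
$$\langle G_t(z),u-z^*\rangle=\langle G_t(z),u-z\rangle+\langle G_t(z)-G_t(z^*),z-z^*\rangle\geq0.$$
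As $z^*\in\inte K$, this forces $G_t(z)=0$. Now apply \eqref{union}. \qed
\end{proof}

This is all that the lower bound requires. Hieu's exact counts in the skew-symmetric class \cite[Theorems~3.2 and~3.3]{Hieu18} also follow from \eqref{Z}, here for all $m,n\geq2$.

\begin{theorem}\label{skew}
For $0\leq p\leq s$, there is a skew-symmetric problem $(\Q_p)$ with $m$ criteria, $n$ variables and $p$ constraints such that $\Sol(\Q_p)$ and $\Sol^w(\Q_p)$ each have exactly $s+p+1$ connected components.
\end{theorem}

\begin{proof}
Delete the summand $y_k$ from the second entry of \eqref{G} for every $k$. The resulting operator $H_t$ has a skew-symmetric linear part. Define $(\Q_p)$ by \eqref{F}, with $H$ in place of $G$, on
$$K_p=\{z:y_1\leq1,\dots,y_p\leq1\}.$$
Since $K_p$ is a product of intervals, $\VI(H_t,K_p)$ can be tested one coordinate at a time. Suppose that $t\neq k$. As $x_k$ is free, we get $(k-t)y_k=0$. So $y_k=0$ is interior to its interval, and we get $(t-k)x_k=1$. If $t=k$, the $k$-th pair of $H_t$ is the constant $(0,-1)$. Then $x_k$ is arbitrary and $y_k$ must be the largest point of its interval. This means $y_k=1$ for $k\leq p$, and is impossible for $k>p$.

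Thus $\Sol(H_t,K_p)$ is empty for $t=p+1,\dots,s$ and equals $Z(t)$ otherwise. Each solution set of $(\Q_p)$ is therefore that of $(\Pa)$ with the $s-p$ components $Z(p+1),\dots,Z(s)$ removed. There remain $s+p+1$ components. \qed
\end{proof}

\begin{remark}
For $m=2$ and even $n$, the problem $(\Q_p)$ is Hieu's example, up to a change of coordinates in each block and the choice of constants. Only its analysis differs from \cite{Hieu18}.
\end{remark}

\section{The largest number of connected components}

\begin{theorem}\label{main}
For all $m\geq2$, $n\geq2$ and $p\geq0$,
$$2\lfloor n/2\rfloor+1\leq\min\{\chi(m,n,p),\chi^w(m,n,p)\}.$$
In particular, \eqref{hieu} holds for $0\leq p\leq\lfloor n/2\rfloor$.
\end{theorem}

\begin{proof}
Write $y=(y_1,\dots,y_s)$ and define $K$ by $\langle a_j,y\rangle\geq-1$, $j=1,\dots,p$, with any $a_j\in\R^s_+$. By \eqref{Z}, $y\geq0$ on $\Sol^w(\Pa)$, so this set lies in $\inte K$. Apply Proposition~\ref{inactive} and Theorem~\ref{uncon}. \qed
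\end{proof}

\begin{remark}
As in \cite{Hieu18}, $p$ is the number of rows of $A$. In the range of \eqref{hieu} one can use the constraints $y_1\geq-1,\dots,y_p\geq-1$, none of which is redundant.
\end{remark}

The proof of the lower bound is now complete. We add that it cannot be improved for $m=2$ and $p=0$. The upper estimate below extends \cite[Theorem~3.1]{Hieu18}, where $n$ is even, the problem is skew-symmetric, and some convex combination of $M_1$ and $M_2$ is invertible. As in \cite{HHPY12,Hieu18}, we cut the parameter interval at the roots of a determinant. The nonnegativity of that determinant replaces the Pfaffian used in \cite{Hieu18}.

\begin{theorem}\label{sharp}
For every $n\geq2$, $\ \chi(2,n,0)=\chi^w(2,n,0)=2\lfloor n/2\rfloor+1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, only the upper estimate is needed. Given an unconstrained monotone bicriteria problem, put
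$$M(t)=(1-t)M_1+tM_2,\qquad q(t)=(1-t)q_1+tq_2,$$
and let $\Psi(t)$ be the convex set $\{z:M(t)z+q(t)=0\}$. The solution sets are $\Psi(U)$ with $U=(0,1)$ or $U=[0,1]$. For $t\in[0,1]$ we have $\langle M(t)v,v\rangle\geq0$ for all $v$. Let $r$ and $r'$ be the largest ranks on $[0,1]$ of $M(t)$ and of the augmented matrix $(M(t)\,|\,q(t))$. We may assume $r'>0$, since otherwise $\Psi(U)=\R^n$.

\smallskip
\noindent\textsc{Case 1:} $r'>r$. Some minor of order $r'$ of the augmented matrix is a nonzero polynomial in $t$ of degree at most $n$. It vanishes at every $t\in U$ with $\Psi(t)\neq\emptyset$. So $\Psi(U)$ is a union of at most $n\leq2\lfloor n/2\rfloor+1$ convex sets.

\smallskip
\noindent\textsc{Case 2:} $r'=r$. Choose $t^*\in[0,1]$ such that $N=M(t^*)$ has rank $r$, and a set $J$ of $r$ indices such that the coordinate subspace $\R^J$ is complementary to $\ker N$. The principal submatrix $N_J$ is invertible. To see this, note that $Nu=0$ implies $(N+N^T)u=0$ by semidefiniteness, hence $N^Tu=0$. If $v\in\R^J$ and $N_Jv=0$, then $Nv$ is therefore orthogonal to both $\R^J$ and $\ker N$. Thus $Nv=0$, and so $v=0$.

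It follows that $d(t)=\det M_J(t)$ is a nonzero polynomial of degree at most $n$. It is nonnegative on $[0,1]$, because there $M_J(t)$ has no negative real eigenvalue. Hence all its roots in $(0,1)$ are multiple. Let $\nu\leq\lfloor n/2\rfloor$ be the number of distinct multiple roots in $U$. These roots contribute at most $\nu$ convex sets to $\Psi(U)$, and their removal from $U$ leaves at most $\nu+1$ intervals. It suffices to show that $\Psi(I)$ is connected for each such interval $I$.

For $t\in\inte I$ we have $d(t)\neq0$, so the rows of the augmented matrix indexed by $J$ span all its rows. The corresponding equations determine $z_J$ continuously from $t$ and the other coordinates of $z$. Therefore $\Psi(\inte I)$ is a continuous image of $\inte I\times\R^{n-r}$ and is connected.

Finally, let $t_0\in I$ be an endpoint of $I$, and suppose that there is $z_0\in\Psi(t_0)$. Then $M(t)z_0+q(t)=(t-t_0)c$ for a constant vector $c$. For $t\in\inte I$, the set $\Psi(t)$ thus contains $z_0+v(t)$, where
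$$v(t)=-(t-t_0)M_J(t)^{-1}c_J\in\R^J.$$
Since $d$ has at most a simple zero at $t_0$, Cramer's rule shows that $z_0+v(t)$ converges as $t\to t_0$. The limit lies in $\Psi(t_0)$. So the convex set $\Psi(t_0)$ meets the closure of $\Psi(\inte I)$, and $\Psi(I)$ is connected. \qed
\end{proof}

Theorem~\ref{sharp} suggests two questions that we leave open.

\begin{question}
What are the values of $\chi(m,n,0)$ and $\chi^w(m,n,0)$ for $m\geq3$?
\end{question}

\begin{question}
What are the values of $\chi(2,n,p)$ and $\chi^w(2,n,p)$ for $p\geq1$?
\end{question}

\begin{thebibliography}{11}

\bibitem{G80} Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Cottle, R.W., Giannessi, F., Lions, J.-L. (eds.) Variational Inequalities and Complementarity Problems, pp. 151--186. Wiley, New York (1980)

\bibitem{Hieu18} Hieu, V.T.: Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. arXiv:1803.00198 (2018)

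\bibitem{Hieu18b} Hieu, V.T.: Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. arXiv:1804.01078 (2018)

\bibitem{Hieu20} Hieu, V.T.: An application of the Tarski--Seidenberg theorem with quantifiers to vector variational inequalities. Minimax Theory Appl. \textbf{5}, 19--31 (2020)

\bibitem{HKKS25} Hieu, V.T., K\"obis, E.A.S., K\"obis, M.A., Schm\"olling, P.H.: Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization. J. Global Optim. \textbf{91}, 217--234 (2025)

\bibitem{HHPY12} Huong, N.T.T., Hoa, T.N., Phuong, T.D., Yen, N.D.: A property of bicriteria affine vector variational inequalities. Appl. Anal. \textbf{91}, 1867--1879 (2012)

\bibitem{HYY16} Huong, N.T.T., Yao, J.-C., Yen, N.D.: Polynomial vector variational inequalities under polynomial constraints and applications. SIAM J. Optim. \textbf{26}, 1060--1071 (2016)

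\bibitem{LKLY98} Lee, G.M., Kim, D.S., Lee, B.S., Yen, N.D.: Vector variational inequality as a tool for studying vector optimization problems. Nonlinear Anal. \textbf{34}, 745--765 (1998)

\bibitem{LY01} Lee, G.M., Yen, N.D.: A result on vector variational inequalities with polyhedral constraint sets. J. Optim. Theory Appl. \textbf{109}, 193--197 (2001)

\bibitem{Yen2012} Yen, N.D.: Linear fractional and convex quadratic vector optimization problems. In: Ansari, Q.H., Yao, J.-C. (eds.) Recent Developments in Vector Optimization, pp. 297--328. Springer, Berlin (2012)

\bibitem{YY2011} Yen, N.D., Yao, J.-C.: Monotone affine vector variational inequalities. Optimization \textbf{60}, 53--68 (2011)

\end{thebibliography}

\end{document}
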